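\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{thr}{Theorem}[section]
\newtheorem{prop}[thr]{Proposition}
\newtheorem{lemma}[thr]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Rall}{\mathfrak{R}_\phi}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\dotp}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ham}{\mathrm{Ham}}
\newcommand{\alg}{\textsc{Clew}}
\allowdisplaybreaks

\title{How Many Episodes Does Inverse RL Need in Linear MDPs?\\
A Sharper Upper Bound and a New Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Inverse Reinforcement Learning (IRL) classification problem asks how
suboptimal an expert is under each candidate reward. In Linear Markov Decision
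Processes (MDPs) of dimension $d$ and horizon $H$, Lazzati, Mutti and Metelli
solve it to accuracy $\epsilon$ with $\Ot(H^5d^2/\epsilon^2)$ exploration
episodes. For the closely related Reward-Free Exploration (RFE) problem, the
known bounds are $\Ot(H^4d^2/\epsilon^2)$ and $\Omega(H^3d^2/\epsilon^2)$. We
improve both sides, for both problems. We give a polynomial-time algorithm whose
leading term is $\Ot(H^{7/2}d^2/\epsilon^2)$ for any number $A$ of actions, and
is the minimax optimal $\Ot(H^3d^2/\epsilon^2)$ when $H\log A\le d$. We then
show that the latter rate is impossible without a restriction on $A$: in
general, $\Omega(H^{22/7}d^2/\epsilon^2)$ episodes are needed. Hence RFE in
Linear MDPs is polynomially harder than learning with one known reward. Finally,
we determine the required number of demonstrations up to constants. The exact
exponent of $H$ for unrestricted $A$ remains open.
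\end{abstract}

\section{Introduction}

Inverse Reinforcement Learning (IRL) looks for rewards that explain the behavior
of an expert \cite{ng}. Many rewards do, and Lazzati, Mutti and Metelli
\cite{lmm} showed that the set of all of them cannot be learned efficiently in
large state spaces. They proposed instead to estimate the
\emph{(non)compatibility} of each candidate reward, which is the suboptimality
of the expert under it. Their main result \cite[Theorem 5.1]{lmm} states that,
in a Linear MDP, all these numbers can be estimated to accuracy $\epsilon$ with
probability $1-\delta$ from
\[
\tau^E=\Ot\Big(\frac{H^3d}{\epsilon^2}\log\frac1\delta\Big)\text{ demonstrations and }
\tau=\Ot\Big(\frac{H^5d}{\epsilon^2}\Big(d+\log\frac1\delta\Big)\Big)\text{ episodes}.
\]
They leave lower bounds for Linear MDPs open, and the extended version
\cite{lmm2} has the same bound on $\tau$.

That bound comes from a subroutine for Reward-Free Exploration (RFE)
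\cite{wagenmaker}. To our knowledge, the best results for RFE in Linear MDPs are
those of Hu, Chen and Huang \cite{hu}: $\Ot(H^4d^2/\epsilon^2)$ episodes suffice
and $\Omega(H^3d^2/\epsilon^2)$ are necessary. The exponent $3$ is the right one
for tabular RFE \cite{menard,lmm,ridel} and for Linear MDPs with one known
reward \cite{he23,agarwal}, so one would expect it here too. We find that the
answer depends on the number of actions.

\textbf{Original Contributions.}~~Table~\ref{tab} compares our bounds with
earlier ones.
\begin{itemize}
\item We present \alg\ (Classification with LEverage Weights), which solves IRL
classification and RFE with leading term $\Ot(H^{7/2}d^2/\epsilon^2)$. This
saves a factor $H^{3/2}$ over \cite{lmm} and $H^{1/2}$ over \cite{hu}
(Section~\ref{sec:alg}).
\item When $H\log A\le d$, \alg\ attains the minimax rate
$\Ot(H^3d^2/\epsilon^2)$. For a constant number of rewards its leading term is
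at most $\Ot(H^4d\log A/\epsilon^2)$, which is linear in $d$
(Section~\ref{sec:alg}).
\item We prove a lower bound of $\Omega(H^{22/7}d^2/\epsilon^2)$ for both
problems. Since $22/7>3$, the expected rate is false in general
(Section~\ref{sec:lower}).
\item By standard arguments, we show that
$\Theta(H^2(d+\log\frac1\delta)/\epsilon^2)$ demonstrations are necessary and
sufficient (Sections~\ref{sec:alg} and~\ref{sec:lower}).
\end{itemize}
Appendix~\ref{app:related} discusses earlier work and the origin of the
techniques. Appendices~\ref{app:values}--\ref{app:lower} contain the proofs.

\begin{table}[t]
\centering
\begin{tabular}{llcc}
\toprule
& Problem & Upper bound & Lower bound\\
\midrule
Wagenmaker et al.\ \cite{wagenmaker} & RFE & $H^5d^2$ & $H^2d^2$\\
Hu et al.\ \cite{hu} & RFE & $H^4d^2$ & $H^3d^2$\\
Lazzati et al.\ \cite{lmm} & IRL & $H^5d^2$ & --\\
This paper, any $A$ & IRL, RFE & $H^{7/2}d^2$ & $H^{22/7}d^2$\\
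This paper, $H\log A\le d$ & IRL, RFE & $H^3d^2$ & $H^3d^2$ (via \cite{lmm,ridel})\\
\bottomrule
\end{tabular}
\caption{Coefficient of $1/\epsilon^2$ in the number of episodes, for constant
$\delta$ and up to logarithms.}\label{tab}
\end{table}

\section{Preliminaries}

\textbf{Notation.}~~We write $[n]=\{1,\dots,n\}$, $\|v\|$ for the Euclidean (or
operator) norm, and $\|v\|_B^2=v^\top Bv$. The projection of $y$ on $[a,b]$ is
$[y]_{[a,b]}$. The symbol $\lesssim$ hides absolute constants. We set
$\iota=\log(2/\delta)$, and $\Ot$ hides factors polylogarithmic in $d$, $H$,
$1/\epsilon$, $\iota$ and $\log A$.

\textbf{Linear MDPs.}~~The environment has a measurable state space
$\mathcal S$, a finite set of $A\ge2$ actions, horizon $H$, an unknown initial
distribution $d_0$ and unknown transitions $p_h$. As in \cite{jinlin,lmm}, we
assume $p_h(\cdot|s,a)=\dotp{\phi(s,a),\mu_h(\cdot)}$, where
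$\phi(s,a)\in\RR^d$ is known, $\|\phi\|\le1$, and
$\||\mu_h|(\mathcal S)\|\le\sqrt d$. Thus, for bounded $f$,
\begin{equation}\label{eq:linear}
P_hf(s,a):=\int f\,dp_h(\cdot|s,a)=\dotp{\phi(s,a),w_h(f)},
\qquad\|w_h(f)\|\le\sqrt d\,\|f\|_\infty.
\end{equation}
The set $\Rall$ consists of the rewards $r_h=\dotp{\phi,\theta_h}$ with
$\|\theta_h\|\le\sqrt d$ and $|r_h|\le1$. For a Markov policy $\pi$, $\E_\pi$ is
the expectation over a fresh trajectory of $\pi$; inside it, stage-$h$ functions
are evaluated at $(s_h,a_h)$. Let $J^\pi(r)=\E_\pi\sum_hr_h$ and
$J^*(r)=\sup_\pi J^\pi(r)$. We denote by $V^r=(V^r_h)_h$ the optimal value
functions, with $V^r_{H+1}=0$. The sup norm of such a sequence is taken over
states and stages.

\textbf{IRL Classification and RFE.}~~The learner is given a set
$\R\subseteq\Rall$ and $\tau^E$ independent state-action trajectories of an
expert $\pi^E$. It explores for $\tau$ episodes, each started from $d_0$.
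Following \cite{lmm}, the (non)compatibility of $r$ is
$\overline{\mathcal C}(r)=J^*(r)-J^{\pi^E}(r)$. An algorithm is
\emph{$(\epsilon,\delta)$-PAC for IRL} if its estimates satisfy
$\sup_{r\in\R}|\widehat{\mathcal C}(r)-\overline{\mathcal C}(r)|\le\epsilon$
with probability at least $1-\delta$. Rewards are then classified by
thresholding $\widehat{\mathcal C}$. It is \emph{$(\epsilon,\delta)$-PAC for
RFE} if it outputs policies with
$\sup_{r\in\R}(J^*(r)-J^{\widehat\pi_r}(r))\le\epsilon$ with probability at
least $1-\delta$.

\section{Beyond the Stage-Wise Analysis}\label{sec:values}

A confidence radius that holds for every value function at one stage has order
$H\sqrt d$. Paying for it at each of the $H$ stages leads to
$H^4d^2/\epsilon^2$ episodes. Two facts show that one reward cannot be that bad
at all stages. The first bounds the total variance of $V^r$ along \emph{any}
policy, including one that explores without knowing $r$.

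\begin{prop}\label{prop:var}
For every $r\in\Rall$ and every policy $\pi$,
\[
\E_\pi\sum_{h=1}^H\big(V^r_{h+1}(s_{h+1})-P_hV^r_{h+1}(s_h,a_h)\big)^2\le6H^2.
\]
\end{prop}

The second says that, at resolution $m$, the whole sequence $V^r$ has about
$dH/m$ degrees of freedom rather than $dH$.

\begin{prop}\label{prop:entropy}
For $m\in[H]$ and $\eta\in(0,1]$, the set $\Rall$ can be split into at most
$(1+8H\sqrt d/\eta)^{dH/m}$ classes such that
$\|V^r-V^{r'}\|_\infty\le\eta+2(m-1)$ whenever $r,r'$ are in the same class.
\end{prop}

\textbf{Leverage Weights.}~~Proposition~\ref{prop:var} controls an average of
variances, whereas ordinary least squares amplifies the noise of samples with
large leverage $\ell=\|\phi\|_{\Lambda^{-1}}$. We therefore give such a sample
the weight $\omega(\ell)$, where
\begin{equation}\label{eq:weights}
\omega(\ell)=\min\{1,\alpha/\ell,\gamma/\ell^2\},\qquad
u(\ell)=\ell^2\omega(\ell)=\min\{\ell^2,\alpha\ell,\gamma\},
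\end{equation}
and $\omega(0)=1$. The parameters $\alpha,\gamma$ are fixed below. These weights
do not depend on the reward, and no variance is ever estimated.

\section{\alg: A Sharper Algorithm for IRL and RFE}\label{sec:alg}

\alg\ takes an integer $n$ and a number $\kappa$, and uses $\tau=2n$ episodes.
For a large absolute constant $c_0$, let
\begin{equation}\label{eq:params}
\begin{gathered}
L=\log n,\qquad D=dL+\iota,\qquad C=c_0(d^2L+\iota),\qquad G=13dHL,\\
\alpha=\sqrt{\kappa/n},\qquad\gamma=\frac1{CH\kappa},\qquad
M=\sqrt{\kappa HG},\qquad\zeta=\frac1{24M}.
\end{gathered}
\end{equation}
We always take $G/H\le\kappa\le G$ and $n\ge1/\gamma$. The values of $n$ and
$\kappa$ are chosen in Appendix~\ref{app:main}.

\textbf{Exploration phase.}~~The first $n$ episodes build a sampling policy.
Write $\phi_h^j=\phi(s_h^j,a_h^j)$ for the features seen in episode $j$. Before
episode $k$, set
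\[
\Lambda_h^k=\frac In+\sum_{j<k}\omega_h^j\phi_h^j\phi_h^{j\top},\qquad
\ell_h^k=\|\phi\|_{(\Lambda_h^k)^{-1}},\qquad
\widehat P_h^kf=\phi^\top(\Lambda_h^k)^{-1}\sum_{j<k}\omega_h^j\phi_h^jf(s_{h+1}^j),
\]
where $\omega_h^j=\omega(\ell_h^j(s_h^j,a_h^j))$. Starting from $W_{H+1}^k=0$,
compute for $h=H,\dots,1$:
\begin{gather*}
g_h^k=\min\{u(\ell_h^k)/\gamma,\,1/H\},\qquad
\beta_h^k=2\zeta\sum_{j<k}W_{h+1}^k(s_{h+1}^j)+C/\zeta,\\
Q_h^k=\big[g_h^k+\widehat P_h^kW_{h+1}^k+\alpha\beta_h^k\ell_h^k\big]_{[0,1]},\qquad
W_h^k=\max_aQ_h^k(\cdot,a).
\end{gather*}
Episode $k$ is played with the policy $\pi^k$ that is greedy for $Q^k$.

Now freeze $\ell_h=\ell_h^{n+1}$ and $\omega_h=\omega(\ell_h)$. Let $\rho$ draw
$k$ uniformly from $[n]$ and run $\pi^k$. Collect $n$ new independent episodes
with $\rho$. With sums ranging over these new episodes only, define
\[
\Lambda_h=\frac In+\sum_i\omega_h(s_h^i,a_h^i)\phi_h^i\phi_h^{i\top},\qquad
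\widehat P_hf=\phi^\top\Lambda_h^{-1}\sum_i\omega_h(s_h^i,a_h^i)\phi_h^if(s_{h+1}^i).
\]

\textbf{Classification phase.}~~Given $r\in\R$, set $\widehat V_{H+1}=0$ and
\[
\widehat Q_h=\big[r_h+\widehat P_h\widehat V_{h+1}\big]_{[-(H-h+1),\,H-h+1]},\qquad
\widehat V_h=\max_a\widehat Q_h(\cdot,a).
\]
Let $\widehat J^*(r)$ be the average of $\widehat V_1(s_1^i)$ over the new
episodes, and let $\widehat J^E(r)$ be the average return of the demonstrations.
\alg\ outputs $\widehat{\mathcal C}(r)=\widehat J^*(r)-\widehat J^E(r)$ and the
policy $\widehat\pi_r$ that is greedy for $\widehat Q$. Value functions are
evaluated at observed states only, so both phases run in time polynomial in $n$,
$d$, $H$ and $A$.

\textbf{Sample Efficiency.}~~Our main upper bound is the following.

\begin{thr}[Sample Complexity of \alg]\label{thr:upper}
Let $\epsilon,\delta\in(0,1)$, $\R\subseteq\Rall$ and $N=\min\{d,\log|\R|\}$.
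For suitable $n$ and $\kappa$, \alg\ is $(\epsilon,\delta)$-PAC for IRL and for
RFE with
\begin{align*}
\tau^E&\le\mathcal O\Big(\frac{H^2(N+\iota)}{\epsilon^2}\Big),\\
\tau&\le\Ot\Big(\frac{H^3d}{\epsilon^2}
\Big(\min\big\{\sqrt{Hd(d+\iota)},\;N+H\log A\big\}+\iota\Big)
+\frac{H^5d^2(d^2+\iota)}{\epsilon}\Big).
\end{align*}
\end{thr}

The bound of \cite{lmm} omits a term $\Ot(H^6d^{9/2}\iota^4/\epsilon)$, which
comes from \cite[Theorem 1]{wagenmaker}. So both terms of $\tau$ are improved.
The bound on $\tau^E$ uses only the linearity of the rewards. It therefore also
improves the two tabular cases of \cite[Theorem 5.1]{lmm}, with $d=SA$ for
unstructured rewards.

It is conjectured in \cite{lmm} that a $d^2$ dependence is needed even when
$|\R|=\Theta(1)$. In that case, for constant $\delta$ and
$\epsilon\le1/(Hd^3)$, Theorem~\ref{thr:upper} gives
$\tau=\Ot(H^4d\log A/\epsilon^2)$. The conjecture can thus hold only when
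$\log A$ is of order at least $d$, up to powers of $H$ and logarithms.

\section{Statistical Barriers in Linear MDPs}\label{sec:lower}

Throughout this section $\R=\Rall$, and $\tau$ is the worst-case expected number
of episodes.

\subsection{Few Actions}

For tabular MDPs with $S$ states, $H\gtrsim\log S$ and small enough
$\epsilon,\delta$, both problems require
$\Omega(H^3SA(S+\log\frac1\delta)/\epsilon^2)$ episodes
\cite[Theorems 6.1 and 6.2]{lmm}. The $S^2$ term for RFE is also proved in
\cite[Proposition 3.2]{ridel}. With a constant number of actions and one-hot
features, these are Linear MDPs with $d=\Theta(S)$, and duplicating actions does
not change $d$. This gives $\Omega(H^3d(d+\log\frac1\delta)/\epsilon^2)$. Under
the same conditions, the leading term in Theorem~\ref{thr:upper} is therefore
optimal up to logarithms whenever $H\log A\le d$.

\subsection{Many Actions}

With exponentially many actions, that rate is out of reach.

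\begin{thr}[IRL Classification and RFE -- Lower Bound]\label{thr:lower}
Let $d\ge H\ge1024$, $\epsilon\le1/16$ and $\delta\le1/8$. There is a family of
$d$-dimensional Linear MDPs, with finitely many states and actions and a common
feature map, on which every algorithm that is $(\epsilon,\delta)$-PAC for IRL or
for RFE has
\[
\tau\ge\Omega\Big(\frac{H^{22/7}d^2}{\epsilon^2}\Big).
\]
\end{thr}

For one known reward, the regret bounds of \cite{he23,agarwal} give an
$\epsilon$-optimal policy with constant probability after
$\Ot(H^3d^2/\epsilon^2+\mathrm{poly}(d,H)/\epsilon)$ episodes. So not knowing
the reward costs a power of $H$. This rules out the matching reward-free and
reward-aware rates anticipated in \cite{wagenmaker}.

In the hard instances all unknown parameters sit at one state, the hub. Its
actions fall into $K\approx H^{1/7}$ groups, and each reward prefers one group.
A sample from any other group is $K$ times less informative about that reward.
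Since passing through the hub erases the past, the stage index is used to record
a position in a graph with unique paths. This makes the choice of a wrong group
irreversible.

\subsection{Demonstrations}

The bound on $\tau^E$ in Theorem~\ref{thr:upper} is tight as well.

\begin{prop}\label{prop:expert}
For $d\ge2$ and $\epsilon,\delta$ below an absolute constant, every algorithm
that is $(\epsilon,\delta)$-PAC for IRL needs
$\tau^E=\Omega(H^2(d+\iota)/\epsilon^2)$, even if the dynamics are known.
\end{prop}

\section{Conclusions}

In Linear MDPs, IRL classification and RFE have leading term
$H^3d^2/\epsilon^2$ when $H\log A\le d$. Without a restriction on $A$, the
exponent of $H$ lies between $22/7$ and $7/2$. Both ends of the previously known
range $[3,4]$ for RFE are excluded.

\textbf{Limitations.}~~We do not determine the exponent for unrestricted $A$.
The first term of Theorem~\ref{thr:upper} dominates only when $\epsilon$ is
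polynomially small in $d$ and $H$, and our comparison with \cite{hu} concerns
that term. Theorem~\ref{thr:lower} assumes $d\ge H$.

\textbf{Future Directions.}~~The main question is to close the gap between
$22/7$ and $7/2$. It is also open whether estimating the compatibility of a
single reward needs order $d^2$ episodes when $A$ is exponential in $d$.

\appendix

\section{Related Works}\label{app:related}

\paragraph{Reward compatibility.} The problem, the PAC criterion, and the
separate estimation of $J^*$ and $J^{\pi^E}$ are from \cite{lmm}. Suboptimal
experts and offline data are treated in \cite{lmm2}. Our upper bound never uses
the optimality of the expert.

\paragraph{RFE in Tabular and Linear MDPs.} RFE was formulated in \cite{jinrfe}.
Sharp tabular results, for all rewards or for a finite set of them, appear in
\cite{menard,li,ridel,chenzhang}. In Linear MDPs the coefficient of
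$1/\epsilon^2$ went from $H^6d^3$ \cite{wang} to $H^5d^2$ \cite{wagenmaker} and
then to $H^4d^2$ \cite{hu}, the last through variance-aware exploration. Using
uncertainty as an exploration reward comes from \cite{wang}, and squaring it
from \cite{menard,wagenmaker}. Building a policy mixture and then resampling it
is done in \cite{jinrfe,li,ridel}, and in \cite{zanette} for contextual linear
bandits, where a $d\log A$ dependence also arises.

\paragraph{Weights and variance.} Weights of the form $\min\{1,\alpha/\ell\}$
are used in \cite{he22} against corruptions, and related weights appear in
\cite{zhougu}. They resemble $\ell_1$ Lewis weights \cite{cohenpeng}.
Proposition~\ref{prop:var} is a version of the telescoping argument of
horizon-free RL \cite{zhang21}, and we do not claim it as new. A different
regularity of optimal values across stages is exploited in \cite{zhang24}, for
time-homogeneous dynamics. We are not aware of an earlier use of chaining over
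stages as in Lemma~\ref{lem:chain}.

\paragraph{Lower bounds.} We take hypercube actions from \cite{zhou21} and
waiting states from \cite{domingues}. As in \cite{lmm}, the expert is sent to a
sink. Graphs whose paths are unique by strict convexity go back to
\cite{behrend,hesse}. What we add is the hub, which turns such a graph into a
conflict between rewards.

\section{Proofs for Section~\ref{sec:values}}\label{app:values}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
Let $Y_h=V_h^r(s_h)-P_hV_{h+1}^r(s_h,a_h)$. The Bellman equation gives
$Y_h\ge r_h(s_h,a_h)\ge-1$, so $|Y_h|\le Y_h+2$. Also,
$\E_\pi\sum_hY_h=J^*(r)\le H$ by telescoping. Since $V_{H+1}^r=0$, the quantity
to be bounded equals
\[
\E_\pi\sum_h\big(V_{h+1}^r(s_{h+1})^2-(P_hV_{h+1}^r)^2\big)
\le\E_\pi\sum_h\big(V_h^r(s_h)^2-(P_hV_{h+1}^r)^2\big)
\le2H\,\E_\pi\sum_h|Y_h|\le6H^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:entropy}]
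By \eqref{eq:linear}, $V_h^r=\max_a\dotp{\phi(\cdot,a),w_h^r}$ with
$\|w_h^r\|\le2H\sqrt d$. Split this ball into at most $(1+8H\sqrt d/\eta)^d$
cells of diameter at most $\eta$. Put $r,r'$ in the same class if $w_h^r$ and
$w_h^{r'}$ share a cell for every $h\in[H]$ divisible by $m$. At these stages,
and at $H+1$, the values differ by at most $\eta$. Every stage is at most $m-1$
steps before one of them, and
$\|V_h^r-V_h^{r'}\|_\infty\le2+\|V_{h+1}^r-V_{h+1}^{r'}\|_\infty$.
\end{proof}

\section{Proofs for Section~\ref{sec:alg}}\label{app:upper}

Appendix~\ref{app:design} shows that the first $n$ episodes give good coverage.
Appendix~\ref{app:noise} bounds the noise in the last $n$ episodes, and
Appendix~\ref{app:main} combines the two. The concentration inequalities
(T1)--(T3) are stated in Appendix~\ref{app:tools}. We use freely that $u$ is
nondecreasing, that $\omega$ is nonincreasing, and that
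\[
d\le\kappa,\qquad G\le M\le H\kappa,\qquad D\le C,\qquad
\alpha^2HC\le1,\qquad d,H,C,1/\gamma\le n.
\]

\subsection{Coverage}\label{app:design}

Let $\Sigma_h=I/n+n\E_\rho[\omega_h\phi\phi^\top]$, where $\phi$ is evaluated at
stage $h$.

\begin{lemma}\label{lem:cover}
With probability at least $1-\delta/8$, we have
$\Lambda_h^{n+1}\preceq4\Sigma_h$ for all $h$, and
\[
\sup_\pi\E_\pi\sum_h\min\{u(\ell_h),\gamma/H\}\le386\,G/n.
\]
\end{lemma}

\begin{proof}
\textbf{Good event.}~~Every $W_h^k$ lies in the class $\mathcal F$ of functions
\[
\max_a\Big[\min\{u(\|B\phi\|)/\gamma,1/H\}+\dotp{\phi,w}+b\|B\phi\|\Big]_{[0,1]},
\qquad\|B\|_F,\|w\|,|b|\le n^2.
\]
Indeed, $\|(\Lambda_h^k)^{-1}\|\le n$ and $\alpha\beta_h^k\le n+24CM\le25n$. For
$h\in[H]$, $f\in\mathcal F$ and $\|v\|\le\sqrt n$, consider four processes with
values in $[-1,1]$:
\begin{align*}
\text{(a) }X_j&=f(s_{h+1}^j),&
\text{(b) }X_j&=\big[\omega_h^j\dotp{v,\phi_h^j}/\alpha\big]_{[-1,1]}
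\big(f(s_{h+1}^j)-P_hf(s_h^j,a_h^j)\big),\\
\text{(c) }X_j&=\min\{1,\omega_h^j\dotp{v,\phi_h^j}^2/\gamma\},&
\text{(d) }X_j&=u(\ell_h^j(s_h^j,a_h^j))/\gamma.
\end{align*}
They are $n^{O(1)}$-Lipschitz in the $O(d^2)$ parameters $(B,w,b,v)$. So a
deterministic net of log-size $O(d^2L)$ approximates every $X_j$ within $1/n$,
on every outcome. Let $\E_j$ condition on the episodes before $j$. Apply (T1)
with a union bound, taking $c_0$ large. With probability at least $1-\delta/8$,
for all these processes, all $k\le n+1$ and both $\lambda\in\{\zeta,1/2\}$,
\begin{equation}\label{eq:freedman}
\Big|\sum_{j<k}(X_j-\E_jX_j)\Big|\le\lambda\sum_{j<k}\E_jX_j^2+\frac C{4\lambda}.
\end{equation}
We work on this event. For the nonnegative processes (a), (c) and (d), the
choice $\lambda=1/2$ gives
\begin{equation}\label{eq:mult}
\sum_{j<k}\E_jX_j\le2\sum_{j<k}X_j+C,\qquad
\sum_{j<k}X_j\le\frac32\sum_{j<k}\E_jX_j+\frac C2.
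\end{equation}
If $\|v\|_{\Lambda_h^k}\le1$, then $\|v\|\le\sqrt n$ and
$|\dotp{v,\phi_h^j}|\le\ell_h^j(s_h^j,a_h^j)$ for $j<k$. By \eqref{eq:weights},
the truncations in (b) and (c) are then inactive.

\textbf{Comparing the matrices.}~~Let $\|v\|_{\Lambda_h^{n+1}}=1$. Use
\eqref{eq:mult} for (c), together with $\omega(\ell_h^j)\le\omega_h$:
\[
1=\frac{\|v\|^2}n+\gamma\sum_{j\le n}X_j\le\frac32v^\top\Sigma_hv+\frac{\gamma C}2.
\]
Since $\gamma C\le1$, we get $v^\top\Sigma_hv\ge1/3$. This proves the first
claim.

\textbf{Choosing an episode.}~~Episode $j$ multiplies $\det\Lambda_h^j$ by
$1+u(\ell_h^j(s_h^j,a_h^j))$, and $u\le1$. Hence
$\sum_ju(\ell_h^j(s_h^j,a_h^j))\le2d\log(1+n^2)\le6dL$. By \eqref{eq:mult} for
(d), $\sum_j\E_{\pi^j}u(\ell_h^j)\le13dL$. Summing over $h$, we find $k\in[n]$
with
\begin{equation}\label{eq:goodk}
\E_{\pi^k}\sum_hu(\ell_h^k)\le G/n.
\end{equation}
Fix this $k$ for the rest of the proof.

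\textbf{Optimism.}~~For $f\in\mathcal F$, \eqref{eq:linear} gives
\[
(\widehat P_h^k-P_h)f=\phi^\top(\Lambda_h^k)^{-1}
\Big(\sum_{j<k}\omega_h^j\phi_h^j\big(f(s_{h+1}^j)-P_hf(s_h^j,a_h^j)\big)-\frac{w_h(f)}n\Big).
\]
The $(\Lambda_h^k)^{-1}$-norm of $w_h(f)/n$ is at most $\sqrt{d/n}\le\alpha$.
That of the sum is $\alpha$ times the supremum of $\sum_{j<k}X_j$, for process
(b), over $\|v\|_{\Lambda_h^k}\le1$. This process has $\E_jX_j=0$ and
$\E_jX_j^2\le\E_jf(s_{h+1}^j)$. By \eqref{eq:freedman} and \eqref{eq:mult},
\[
|(\widehat P_h^k-P_h)f|
\le\alpha\ell_h^k\Big(\zeta\sum_{j<k}\E_jf(s_{h+1}^j)+\frac C{4\zeta}+1\Big)
\le\alpha\ell_h^k\Big(2\zeta\sum_{j<k}f(s_{h+1}^j)+\frac C\zeta\Big).
\]
Taking $f=W_{h+1}^k$, we obtain
\begin{equation}\label{eq:optimism}
\min\{1,g_h^k+P_hW_{h+1}^k\}\le Q_h^k\le g_h^k+P_hW_{h+1}^k+2\alpha\beta_h^k\ell_h^k.
\end{equation}
Let $\overline W=\E_{s\sim d_0}W_1^k(s)$. Returns under $g^k$ are at most $1$,
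so the left inequality and backward induction give $J^*(g^k)\le\overline W$. The
same inequality gives $W_h^k(s)\ge P_hW_{h+1}^k(s,a)$ for every $a$. Therefore
$\E_\pi W_{h+1}^k(s_{h+1})\le\overline W$ for every $\pi$, and in particular for
the earlier policies $\pi^j$. By \eqref{eq:mult} for (a),
\[
\beta_h^k\le\overline\beta:=3\zeta n\overline W+2C/\zeta.
\]

\textbf{Bounding $\overline W$.}~~Write $u_h=u(\ell_h^k)$. If $u_h=\gamma$, then
$Q_h^k\le1=u_h/\gamma$. Otherwise $\alpha\ell_h^k\le\alpha\sqrt{u_h}+u_h$, and
we use \eqref{eq:optimism}. In both cases
\[
Q_h^k-P_hW_{h+1}^k\le u_h/\gamma+2\overline\beta(\alpha\sqrt{u_h}+u_h).
\]
By \eqref{eq:goodk} and Cauchy--Schwarz,
$\E_{\pi^k}\sum_h(\alpha\sqrt{u_h}+u_h)\le(M+G)/n\le2M/n$. Telescoping along
$\pi^k$ yields
\[
n\overline W\le G/\gamma+4M\overline\beta=G/\gamma+n\overline W/2+192M^2C.
\]
As $M^2C=G/\gamma$, we get $\gamma J^*(g^k)\le\gamma\overline W\le386G/n$. The
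second claim follows because $\ell_h\le\ell_h^k$.
\end{proof}

\subsection{Noise}\label{app:noise}

From now on we condition on the first $n$ episodes and assume the conclusion of
Lemma~\ref{lem:cover}. The last $n$ episodes are then i.i.d., and
$\E\Lambda_h=\Sigma_h$. The whitened features $x_h=\Sigma_h^{-1/2}\phi$ satisfy
\begin{equation}\label{eq:white}
\|x_h\|\le2\ell_h,\qquad\omega_h\|x_h\|\le2\alpha,\qquad
\omega_h\|x_h\|^2\le4\gamma,\qquad n\E_\rho[\omega_hx_hx_h^\top]\preceq I.
\end{equation}
Apply (T3) to the centered matrices $\omega_hx_hx_h^\top$, with
$b=\sigma^2=4\gamma$ and $y=1/(2\sqrt{H\kappa})$. It gives
$\|\Sigma_h^{-1/2}\Lambda_h\Sigma_h^{-1/2}-I\|\le y$ for all $h$, except with
probability $2dHe^{-C/44}\le\delta/8$. On this event the matrices
$B_h=\Sigma_h^{1/2}\Lambda_h^{-1}\Sigma_h^{1/2}$ satisfy
\begin{equation}\label{eq:B}
\|B_h-I\|\le(H\kappa)^{-1/2}\le1.
\end{equation}

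For a function $f$ on states, let $\eta_h(f)=f(s_{h+1})-P_hf(s_h,a_h)$. Let
$\xi_h(f)\in\RR^d$ be the sum of $\omega_hx_h\eta_h(f)$ over the last $n$
episodes. For a sequence $f=(f_h)$, let
$\xi(f)=(\xi_h(f_{h+1}))_{h\in[H]}\in\RR^{dH}$. These are sums of i.i.d.\
centered vectors, and they are linear in $f$.

Suppose $f$ is fixed and $\|f\|_\infty\le m$. By \eqref{eq:white}, each summand
of $\xi_h$ has norm at most $4\alpha m$, and each summand of $\xi$ has norm at
most $4\alpha m\sqrt H$. Within an episode the $\eta_h$ are martingale
differences with conditional variance at most $m^2$. Using \eqref{eq:white} and
$\omega_h\le1$, we get
\begin{equation}\label{eq:moments}
\E\dotp{v,\xi(f)}^2\le m^2\|v\|^2,\qquad
\E\|\xi_h(f)\|^2\le\min\{m^2d,\;4\kappa\,\E_\rho\eta_h(f)^2\}.
\end{equation}

Let $\mathcal V$ be the class of functions $[\max_a\dotp{\phi,w}]_{[-m,m]}$ with
$\|w\|\le n^4$ and $m\in\{0,\dots,H\}$. It contains $0$, every $V_h^r$ and every
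$\widehat V_h$. It has an $n^{-2}$-net in sup norm of log-size $O(dL)$.

\begin{lemma}[One Stage]\label{lem:block}
With probability at least $1-\delta/8$, for all $h$ and all
$f\in\mathcal V-\mathcal V$,
\[
\|\xi_h(f)\|\lesssim\min\Big\{H\sqrt D,\;\sqrt{\kappa D\,\E_\rho f(s_{h+1})^2}+\alpha HD\Big\}.
\]
\end{lemma}

\begin{proof}
Fix $f$ and let $e^2=4\kappa\E_\rho f(s_{h+1})^2$. By \eqref{eq:moments}, (T2)
applies to $Z=\|\xi_h(f)\|$ with $\E Z\le\min\{2H\sqrt d,e\}$,
$\sigma=\min\{2H,e\}$ and $b=8\alpha H$. Take $t=O(D)$ and a union bound over
$h$ and over differences of net points. Moving to the net changes both
$\|\xi_h(f)\|$ and $e$ by $O(\alpha)$. Finally, $\alpha HD\le H\sqrt D$.
\end{proof}

The next lemma treats all stages together, with a deviation term of the same
order as for one stage.

\begin{lemma}[All Stages]\label{lem:chain}
Let $T\le\|\cdot\|$ be a fixed seminorm on $\RR^{dH}$, let
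$1\le t\le n/(\kappa H)$, and let $\mu_T=\sup_{r\in\R}\E\,T(\xi(V^r))$. With
probability at least $1-e^{-t}$,
\[
\sup_{r\in\R}T(\xi(V^r))\lesssim L\big(\mu_T+H\sqrt{NL+t}\big).
\]
\end{lemma}

\begin{proof}
For a fixed sequence with $\|f\|_\infty\le m$, (T2) and \eqref{eq:moments} give,
with probability at least $1-e^{-t'}$,
\begin{equation}\label{eq:fixed}
T(\xi(f))\lesssim\E\,T(\xi(f))+m\sqrt{t'}+\alpha\sqrt H\,mt'.
\end{equation}
Our assumptions imply $\alpha^2H(NL+t)\le2$. If $N=\log|\R|$, use
\eqref{eq:fixed} with $m=H$ and $t'=N+t$, and take a union bound over $\R$.

Otherwise $N=d$. Let $J=\lfloor\log_2H\rfloor$. For $0\le j\le J$, apply
Proposition~\ref{prop:entropy} with $m=2^j$ and $\eta=n^{-2}$, and pick a
representative in $\R$ from each class that meets $\R$. Let $V^{r,j}$ be the
value sequence of the representative of $r$, and let $V^{r,J+1}=0$. Then
\[
V^r=(V^r-V^{r,0})+\sum_{j=0}^J(V^{r,j}-V^{r,j+1}).
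\]
The first term has sup norm at most $n^{-2}$, so it contributes at most
$4\alpha\sqrt H/n\le4$. The $j$-th increment has sup norm at most $6\cdot2^j$,
and its expectation term in \eqref{eq:fixed} is at most $2\mu_T$. As $r$ varies,
it takes at most $\exp(O(dLH2^{-j}))$ values. Apply \eqref{eq:fixed} to all of
them with $t_j=t+O(dLH2^{-j})$, so that the total failure probability is at most
$e^{-t}$. Since $2^j\le H$,
\[
2^j\sqrt{t_j}\lesssim H\sqrt{dL+t},\qquad
\alpha\sqrt H\,2^jt_j\lesssim\alpha H^{3/2}(dL+t)\lesssim H\sqrt{dL+t}.
\]
Summing over the $J+1\lesssim L$ levels proves the claim.
\end{proof}

Since $\rho$ is a mixture of policies, Proposition~\ref{prop:var} and
\eqref{eq:moments} give $\E\|\xi(V^r)\|^2\le24\kappa H^2$.
Lemma~\ref{lem:chain} with $T=\|\cdot\|$ then shows that, with probability at
least $1-\delta/8$,
\begin{equation}\label{eq:norm}
\sup_{r\in\R}\|\xi(V^r)\|\lesssim LH\sqrt{\kappa+D}.
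\end{equation}

\subsection{Proof of Theorem~\ref{thr:upper}}\label{app:main}

\begin{proof}
We work on the events of Lemmas~\ref{lem:cover} and~\ref{lem:block} and of
\eqref{eq:B} and \eqref{eq:norm}. Three more events of failure probability
$\delta/8$ appear below.

\textbf{Bellman errors.}~~Fix $r\in\R$ and define
\[
e_h=|\widehat Q_h-r_h-P_h\widehat V_{h+1}|,\qquad
\mathcal E=\sup_\pi\E_\pi\sum_he_h.
\]
The function $r_h+P_h\widehat V_{h+1}$ takes values in the clipping interval, so
$e_h\le\min\{2H,|(\widehat P_h-P_h)\widehat V_{h+1}|\}$. Let $U$ be the optimal
value function for the reward $e$. Backward induction shows that $\widehat V_h$
is within $U_h$ of $V_h^r$, and also within $U_h$ of the value of
$\widehat\pi_r$. Since $e\ge0$, we have $\E_\pi U_h(s_h)\le\mathcal E$ for all
$\pi$ and $h$. Hence
\begin{equation}\label{eq:conseq}
|\E_{d_0}\widehat V_1-J^*(r)|\le\mathcal E,\qquad
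J^*(r)-J^{\widehat\pi_r}(r)\le2\mathcal E,\qquad
\E_\rho(\widehat V_h-V_h^r)^2\le2H\mathcal E.
\end{equation}

\textbf{Three ranges of leverage.}~~Call $(s,a,h)$ \emph{high} if
$u(\ell_h)\ge\gamma/H$, and \emph{regular} otherwise. A regular triple is
\emph{low} if $\ell_h\le\alpha$ and \emph{middle} otherwise. On these two ranges
$u(\ell_h)$ equals $\ell_h^2$ and $\alpha\ell_h$, respectively. By
Lemma~\ref{lem:cover}, for every $\pi$,
\begin{equation}\label{eq:ranges}
\E_\pi\sum_h\one_{\rm high}\lesssim\frac{HG}{n\gamma},\qquad
\E_\pi\sum_h\ell_h^2\one_{\rm low}\lesssim\frac Gn,\qquad
\E_\pi\sum_h\ell_h\one_{\rm mid}\lesssim\frac G{\sqrt{n\kappa}}.
\end{equation}
By Cauchy--Schwarz and $\kappa\ge G/H$, it follows that
$\E_\pi\sum_h\ell_h\one_{\rm reg}\lesssim\sqrt{HG/n}$.

\textbf{Reduction to the true values.}~~By \eqref{eq:linear},
\[
(\widehat P_h-P_h)\widehat V_{h+1}=x_h^\top B_h\Big(\xi_h(V_{h+1}^r)
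+\xi_h(\widehat V_{h+1}-V_{h+1}^r)-\Sigma_h^{-1/2}w_h(\widehat V_{h+1})/n\Big).
\]
The last vector has norm at most $H\sqrt{d/n}\le\alpha H$. By
Lemma~\ref{lem:block} and \eqref{eq:conseq}, the second has norm
$\lesssim\sqrt{\kappa DH\mathcal E}+\alpha HD$. For the first, define
\[
F=\sup_{r\in\R}\sup_\pi\E_\pi\sum_h\one_{\rm reg}\,|x_h^\top B_h\xi_h(V_{h+1}^r)|.
\]
Using $e_h\le2H$ on high triples, we get
\[
\mathcal E\lesssim F+\frac{H^2G}{n\gamma}
+\sqrt{\frac{H^2G\kappa D}n\,\mathcal E}+\frac{MHD}n.
\]
We have $\kappa D\le1/\gamma$ and $MD\le1/\gamma$. Solving for $\mathcal E$
gives, for all $r\in\R$ at once,
\begin{equation}\label{eq:E}
\mathcal E\lesssim F+\frac{H^2G}{n\gamma}.
\end{equation}
We now bound $F$ in two ways, with two choices of $\kappa$.

\textbf{Any number of actions.}~~Take $\kappa=\min\{G,\sqrt{13GD}\}$, which is
at least $G/H$. Each summand in $F$ is at most $4\ell_h\|\xi_h(V_{h+1}^r)\|$. On
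low triples, apply Cauchy--Schwarz across stages with \eqref{eq:ranges} and
\eqref{eq:norm}. On middle triples, use \eqref{eq:ranges} and the bound
$H\sqrt D$ of Lemma~\ref{lem:block}. This gives
\begin{equation}\label{eq:F1}
F\lesssim\sqrt{\frac Gn}\,LH\sqrt{\kappa+D}+\frac G{\sqrt{n\kappa}}H\sqrt D
\lesssim LH\sqrt{\frac{G\,\Gamma_1}n},\qquad\Gamma_1=\sqrt{GD}+D.
\end{equation}

\textbf{Few actions.}~~Take $\kappa=G$ and $t=H\log A+\log(8n^2/\delta)$, and
assume $n\ge GHt$. For a trajectory $z=(s_h,a_h)_h$, let $v(z)\in\RR^{dH}$ have
blocks $v_h=x_h(s_h,a_h)\one_{\rm reg}$. Define the seminorm
\[
T_z(\xi)=\frac1{\|v(z)\|}\sum_h|\dotp{v_h,\xi_h}|,
\]
with $T_z=0$ if $v(z)=0$. It does not depend on the last $n$ episodes, and
$T_z\le\|\cdot\|$. By \eqref{eq:moments},
$\mu_{T_z}\le H\sum_h\|v_h\|/\|v\|\le H^{3/2}\lesssim H\sqrt t$. So, for each
fixed $z$, Lemma~\ref{lem:chain} gives with probability at least $1-e^{-t}$
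\begin{equation}\label{eq:good}
\sup_{r\in\R}T_z(\xi(V^r))\le cLH\sqrt{\Gamma_2},\qquad\Gamma_2=NL+t,
\end{equation}
where $c$ is absolute. Call $z$ \emph{bad} if \eqref{eq:good} fails. By Fubini's
theorem and Markov's inequality, with probability at least $1-\delta/8$ the bad
trajectories have mass at most $A^{-H}n^{-2}$ under the uniformly random policy.
The trajectory law of any policy has density at most $A^H$ with respect to that
one. So every policy, even one that depends on the data, gives them mass at most
$n^{-2}$.

By \eqref{eq:B}, the sum inside $F$ is at most
\[
\|v(z)\|\Big(T_z(\xi(V^r))+\|\xi(V^r)\|/\sqrt{H\kappa}\Big).
\]
On a good trajectory this is $\lesssim\|v(z)\|LH\sqrt{\Gamma_2}$, by
\eqref{eq:good}, \eqref{eq:norm} and $D/\kappa\le1+\iota$. Moreover,
\eqref{eq:ranges} with $\kappa=G$ gives
\[
\E_\pi\|v(z)\|\le2\,\E_\pi\Big(\sum_h\ell_h^2\one_{\rm low}\Big)^{1/2}
+2\,\E_\pi\sum_h\ell_h\one_{\rm mid}\lesssim\sqrt{G/n}.
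\]
For bad trajectories, note that regular triples have $\ell_h^2\le n/H$, so
$\|v(z)\|\le2\sqrt n$. By \eqref{eq:norm} the sum is then $\lesssim LHn$, and
bad trajectories contribute $\lesssim LH/n$. Altogether,
\begin{equation}\label{eq:F2}
F\lesssim LH\sqrt{G\,\Gamma_2/n}.
\end{equation}

\textbf{Estimating $J^*(r)$.}~~By Hoeffding's inequality on the net of
$\mathcal V$, with probability at least $1-\delta/8$ we have
$|\widehat J^*(r)-\E_{d_0}\widehat V_1|\lesssim H\sqrt{D/n}$ for all $r$. This
is dominated by both \eqref{eq:F1} and \eqref{eq:F2}. For a large absolute
constant $c_1$, let $n\ge3$ be the smallest integer with
\[
n\ge c_1\Big(\frac{L^2H^2G\min\{\Gamma_1,\Gamma_2\}}{\epsilon^2}
+\frac{H^3G^2C}\epsilon\Big),
\]
and use the $\kappa$ that corresponds to the smaller $\Gamma_i$. Then
$n\ge1/\gamma$, and $n\ge GHt$ when $\Gamma_2$ is used. Also,
$H^2G/\gamma\le H^3G^2C$. By \eqref{eq:conseq} and \eqref{eq:E}, for all
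$r\in\R$ we get $|\widehat J^*(r)-J^*(r)|\le\epsilon/2$ and
$J^*(r)-J^{\widehat\pi_r}(r)\le\epsilon$. The right side of the display depends
on $n$ only through $L=\log n$. Substituting \eqref{eq:params} gives the stated
bound on $\tau=2n$.

\textbf{Estimating $J^{\pi^E}(r)$.}~~Let
$Z=\sup_{r\in\R}|\widehat J^E(r)-J^{\pi^E}(r)|$. We claim that
$Z\lesssim H\sqrt{(N+\iota)/\tau^E}$ with probability at least $1-\delta/8$. If
$N=\log|\R|$, this is Hoeffding's inequality with a union bound.

Otherwise, let $\psi_h$ and $\Psi_h$ be the mean and the second moment matrix of
$\phi(s_h,a_h)$ under $\pi^E$, and let $\widehat\psi_h$ be the empirical mean.
Almost surely $\widehat\psi_h-\psi_h$ lies in the range of $\Psi_h$, and
$\E\|\widehat\psi_h-\psi_h\|_{\Psi_h^\dagger}^2\le d/\tau^E$. For every reward,
$\|\theta_h\|_{\Psi_h}^2=\E_{\pi^E}r_h^2\le1$. By Cauchy--Schwarz,
$\E Z\le H\sqrt{d/\tau^E}$. Replacing one demonstration changes $Z$ by at most
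$2H/\tau^E$, so McDiarmid's inequality proves the claim. Thus
$\tau^E=\mathcal O(H^2(N+\iota)/\epsilon^2)$ gives $Z\le\epsilon/2$, which
completes the proof.
\end{proof}

\subsection{Technical Tools}\label{app:tools}

\textbf{(T1) Freedman's inequality} \cite{beygelzimer}. Let $Y_j$ be martingale
differences with $|Y_j|\le2$, and fix $k$ and $\lambda\in(0,1/2]$. With
probability at least $1-e^{-t}$,
$\sum_{j<k}Y_j\le\lambda\sum_{j<k}\E_jY_j^2+t/\lambda$.

\smallskip\noindent
\textbf{(T2) Bousquet's inequality} \cite{bousquet}. Let $Y_1,\dots,Y_n$ be
i.i.d.\ centered vectors with $\|Y_i\|\le b$ and
$n\E\dotp{v,Y_1}^2\le\sigma^2\|v\|^2$ for all $v$. Let $T\le\|\cdot\|$ be a
seminorm, hence a supremum of linear forms of norm at most one, and let
$Z=T(\sum_iY_i)$. With probability at least $1-e^{-t}$,
\[
Z\le\E Z+\sqrt{2t(\sigma^2+2b\E Z)}+bt/3\le2\E Z+\sigma\sqrt{2t}+2bt.
\]
\textbf{(T3) Matrix Bernstein inequality} \cite{tropp}. Let $Y_i$ be independent
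centered symmetric $d\times d$ matrices with $\|Y_i\|\le b$ and
$\|\sum_i\E Y_i^2\|\le\sigma^2$. Then
$\mathbb P(\|\sum_iY_i\|\ge y)\le2d\exp(-y^2/(2\sigma^2+2by/3))$.

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

The notation of Appendix~\ref{app:upper} is not used here.

\subsection{The Hard Instances}

Set
\[
K=\lfloor(H/8)^{1/7}\rfloor\ge2,\quad m=\lfloor d/2\rfloor,\quad
H'=\lfloor H/2\rfloor,\quad q=\frac1{16K},\quad\Delta=\frac{64\epsilon}{H'mK^2}.
\]
Since $H'\ge4K^7\ge512$ and $\epsilon\le1/16$,
\begin{equation}\label{eq:small}
m\Delta\le\frac q{2K},\qquad\Delta H'\le\frac1m,\qquad qH'\ge1.
\end{equation}

\textbf{The graph.}~~Let $X=\mathbb Z_{K^2}\times\mathbb Z_{K^3}$, and let
$b_i=(i,i^2)\in X$ for each \emph{direction} $i\in[K]$. A \emph{node} is a pair
$(w,x)$ with level $w\in\{0,\dots,K\}$ and $x\in X$. For $w<K$, a step in
direction $i$ leads from $(w,x)$ to $(w+1,x+b_i)$. The \emph{line}
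$\lambda=(x_0,i)$ consists of the nodes $(w,x_0+wb_i)$ for $0\le w\le K$. There
are $K^6$ lines, and exactly one line in each direction passes through a given
node.

\begin{lemma}\label{lem:unique}
A walk between two nodes of a line with direction $i$ uses only direction $i$.
\end{lemma}

\begin{proof}
Let its directions be $j_1,\dots,j_k$, where $k\le K$. Then $\sum_s(j_s-i)$ is
divisible by $K^2$, and $\sum_s(j_s^2-i^2)$ is divisible by $K^3$. Their
absolute values are below $K^2$ and $K^3$, so both vanish. Hence
$\sum_s(j_s-i)^2=0$.
\end{proof}

\textbf{States and actions.}~~The states are a \emph{start}, a \emph{sink}, the
nodes, one \emph{hub}, \emph{offers} $o_0,\dots,o_K$, and one \emph{prize} per
line. An action consists of a \emph{choice} and a vector $z\in\{\pm1\}^m$. At
the start, which is the initial state, the choice is the next state: the sink or
a node of level $0$. At the hub it is a direction. At $o_j$ with $j\ge1$ it is
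to accept or decline, and at $o_0$ one can only decline. Other states have one
choice. Choices are duplicated so that all states have the same action set.

\textbf{Transitions.}~~From stage $2$ on, the $K^6$ nodes of level below $K$
receive consecutive \emph{slots} of $2K+2$ stages, in order of level. All slots
end by stage $1+K^6(2K+2)\le4K^7\le H-H'$. The slot of $(w,x)$ runs as follows.
\begin{enumerate}
\item In its first stage, the state $(w,x)$ moves to the hub.
\item Then come $K$ \emph{trials} of two stages each. In the first stage of
trial $t$, the action $(i,z)$ at the hub leads to
\[
\begin{cases}
(w+1,x+b_i)\text{ (a \emph{push})}&\text{with probability }4q,\\
o_j,\ j\in[K],&\text{with probability }q_{ij}+\Delta\dotp{z,\sigma_{t,j}},\\
o_0&\text{otherwise},
\end{cases}
\]
where $q_{ii}=q/K$ and $q_{ij}=q$ for $j\ne i$. In the second stage, declining
leads back to the hub. Accepting $o_j$ leads to the prize of the line through
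$(w,x)$ with direction $j$.
\item In its last stage, the action $(i,z)$ at the hub leads to $(w+1,x+b_i)$.
\end{enumerate}
All other transitions are self-loops. There are $K^7$ trials. The only unknown
is $\sigma=(\sigma_{t,j})$, with $\sigma_{t,j}\in\{\pm1\}^m$. By
\eqref{eq:small}, the probability of $o_j$ lies in $[q_{ij}/2,2q_{ij}]$, and
that of $o_0$ is at least $1/2$. An episode enters at most one slot per level,
so it takes part in at most $K^2$ trials.

\textbf{Rewards and expert.}~~Write $t\in\lambda$ for the $K^2$ trials in the
slots of the nodes of $\lambda=(x_0,i)$. The reward $r^\lambda$ is $-1$ for
choosing a node other than $(0,x_0)$ at the start. In each of the last $H'$
stages it pays $1$ at the prize of $\lambda$ and $1/2$ at the last node of
$\lambda$. It is zero elsewhere.

For $y=(y_t)_{t\in\lambda}$ with $y_t\in\{\pm1\}^m$, the reward $r^{\lambda,y}$
adds $-\Ham(z,y_t)/m$ at the hub in the first stage of each trial $t\in\lambda$.
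Here $\Ham$ is the Hamming distance. The expert goes to the sink, which is
optimal for the zero reward. Its demonstrations do not depend on $\sigma$, and
its return is $0$ under all the rewards above.

\textbf{Linearity.}~~Without duplicates, the number of state-choice pairs is at
most $2K^6+2K^5+3K+4\le4K^6\le d/4$. With $e_{s,c}$ the indicator vector of a
pair, let
\[
\phi(s,(c,z))=\frac1{\sqrt2}\Big(e_{s,c},\;\one\{s=\text{hub}\}\frac z{\sqrt m}\Big),
\]
padded with zeros to dimension $d$. Then $\|\phi\|\le1$. The coordinate of
$\mu_h$ for $(s,c)$ is $\sqrt2$ times the transition law with $\Delta=0$. Its
coordinate for $z_l$ is
$\sqrt{2m}\,\Delta\sum_j\sigma_{t,j,l}(\delta_{o_j}-\delta_{o_0})$ in the first
stage of trial $t$, and zero at other stages. This reproduces the transitions,
and $\||\mu_h|(\mathcal S)\|^2\le d/2+8(mK\Delta)^2\le d$. Since
$\Ham(z,y_t)=(m-\dotp{z,y_t})/2$, all the rewards are linear, with
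$\|\theta_h\|^2\le d/2+1/2\le d$. So they belong to $\Rall$.

\subsection{Near-Optimal Policies}

Fix $\lambda=(x_0,i)$. A \emph{mistake} is any of the following:
\begin{itemize}
\item a choice other than $(0,x_0)$ at the start;
\item a direction other than $i$, in a trial or in the last stage of a slot of
$\lambda$;
\item accepting $o_j$ with $j\ne i$ in a trial of $\lambda$.
\end{itemize}
Let $\pi^{\lambda,y}$ be a policy that makes no mistake, accepts $o_i$, and
plays $z=y_t$ in trial $t\in\lambda$.

\begin{lemma}\label{lem:policies}
For every $\sigma$ and $\lambda=(x_0,i)$:
\begin{enumerate}
\item[(i)] $J^*(r^{\lambda,y})=J^{\pi^{\lambda,y}}(r^\lambda)$ for all $y$, and
$\max_yJ^{\pi^{\lambda,y}}(r^\lambda)=J^*(r^\lambda)$.
\item[(ii)] Let $\pi$ be $2\epsilon$-optimal for $r^\lambda$, and let $z_t$ be
drawn from its action distribution at the hub in the first stage of trial $t$.
Then $\sum_{t\in\lambda}\E\,\Ham(z_t,\sigma_{t,i})\le mK^2/8$.
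\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Values.}~~Consider either $r^\lambda$ or $r^{\lambda,y}$. No value
exceeds $H'$. An agent that waits at a node of $\lambda$, or is being served in
its slot, can reach the last node of $\lambda$ surely and without penalty. Its
value is thus at least $H'/2$. After a step from $\lambda$ in another direction,
Lemma~\ref{lem:unique} shows that the agent never meets $\lambda$ again, so its
value is $0$.

Fix a trial $t\in\lambda$. Let $V'$ be the optimal value of the hub right after
it, and $V''$ that of the next node of $\lambda$. Both lie in $[H'/2,H']$. The
offer $o_i$ has value $H'$, attained by accepting, and all other offers have
value $V'$. Let $r_t(z)$ be the immediate reward. The optimal $Q$-value of
$(i',z)$ is
\begin{equation}\label{eq:Q}
r_t(z)+(1-4q)V'+4qV''\one\{i'=i\}
+\big(q_{i'i}+\Delta\dotp{z,\sigma_{t,i}}\big)(H'-V').
\end{equation}

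\textbf{Every mistake has gap at least $1$.}~~Here the gap of an action is the
optimal value minus its optimal $Q$-value. In a trial, replacing $i$ by
$i'\ne i$ lowers \eqref{eq:Q} by at least $4qV''-q(H'-V')\ge qH'\ge1$. A wrong
direction in the last stage of a slot, a wrong acceptance, and the sink each
lose at least $H'/2$. Finally, consider a wrong initial node. A positive return
requires passing through a node of $\lambda$. Each such node can be reached
surely from $(0,x_0)$ without penalty, so its value is at most that of
$(0,x_0)$. The initial reward $-1$ then gives a gap of at least $1$.

\textbf{Proof of (i).}~~Optimal policies make no mistake and may accept $o_i$.
Under $r^{\lambda,y}$, each coordinate in which $z$ differs from $y_t$ costs
$1/m$. By \eqref{eq:Q} and \eqref{eq:small}, it gains at most
$2\Delta(H'-V')\le\Delta H'\le1/m$. So $\pi^{\lambda,y}$ is optimal for
$r^{\lambda,y}$, and it pays no penalty. Under $r^\lambda$, \eqref{eq:Q} is
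maximized by $z=\sigma_{t,i}$.

\textbf{Proof of (ii).}~~The probability that some trial of $\lambda$ is played
in direction $i$ and produces $o_i$ is at most $K^2\cdot2q/K=1/8$. Since optimal
policies make no mistake, $V'\le H'/2+H'/16$, and so $H'-V'\ge H'/4$. By
\eqref{eq:Q}, every action $(i',z)$ in trial $t\in\lambda$ has gap at least
$\Delta H'\,\Ham(z,\sigma_{t,i})/2$ under $r^\lambda$.

The suboptimality of $\pi$ is the expected sum of its gaps. Hence $\pi$ makes a
mistake with probability at most $2\epsilon\le1/8$. It takes part in a given
trial $t\in\lambda$ unless it makes a mistake, obtains $o_i$ as above, or is
pushed earlier in the same slot. The last event has probability at most
$4qK=1/4$. So it takes part with probability at least $1/2$, and
\[
2\epsilon\ge\frac{\Delta H'}4\sum_{t\in\lambda}\E\,\Ham(z_t,\sigma_{t,i}).
\]
Substituting $\Delta$ gives the claim.
\end{proof}

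\subsection{Proof of Theorem~\ref{thr:lower}}

\begin{proof}
\textbf{Recovering the signs.}~~On its success event, an RFE algorithm gives a
$2\epsilon$-optimal policy for every $r^\lambda$. So does an IRL algorithm.
Indeed, Lemma~\ref{lem:policies}(i) shows that
$\overline{\mathcal C}(r^{\lambda,y})=J^{\pi^{\lambda,y}}(r^\lambda)$, so we can
take $\pi^{\lambda,y}$ with $y$ maximizing
$\widehat{\mathcal C}(r^{\lambda,y})$.

Each pair $(t,j)$ determines exactly one line $\lambda$ with direction $j$ and
$t\in\lambda$. Let $\widehat\sigma_{t,j}$ be the vector $z_t$ drawn from the
policy for that line. By Lemma~\ref{lem:policies}(ii), for every $\sigma$ the
expected fraction of wrong signs, among all $K^8m$ coordinates, is at most
$1/8+\delta\le1/4$.

\textbf{Information needed.}~~We follow Assouad's argument. Let
$\mathbb P_\sigma$ be the law of the interaction and the output. Let $\sigma^c$
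be $\sigma$ with coordinate $c$ flipped, and let
$\mathrm{KL}_{\sigma,c}=\mathrm{KL}(\mathbb P_\sigma,\mathbb P_{\sigma^c})$. By
Pinsker's inequality,
\[
\mathbb P_\sigma(\widehat\sigma_c\ne\sigma_c)
+\mathbb P_{\sigma^c}(\widehat\sigma_c\ne\sigma^c_c)
\ge1-\sqrt{\mathrm{KL}_{\sigma,c}/2}.
\]
Averaged over uniform $\sigma$ and $c$, the left side is at most $1/2$. By
Jensen's inequality, the average of $\mathrm{KL}_{\sigma,c}$ is at least $1/2$.

\textbf{Information collected.}~~By the chain rule \cite[Lemma 5]{domingues},
$\mathrm{KL}_{\sigma,c}$ is the expected sum, under $\mathbb P_\sigma$, of the
divergences between the two transition laws at the visited state-action-stage
triples. Flipping $c=(t,j,l)$ affects only trial $t$, where it changes the
probabilities of $o_j$ and $o_0$ by $2\Delta$. Since KL is at most the
$\chi^2$-divergence, a visit in direction $i$ contributes at most
\[
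4\Delta^2(2/q_{ij}+2)\le16\Delta^2/q_{ij}.
\]
For every $i$ we have $\sum_j1/q_{ij}\le2K/q=32K^2$. An episode takes part in at
most $K^2$ trials. Therefore, for every $\sigma$,
\[
\frac1{K^8m}\sum_c\mathrm{KL}_{\sigma,c}
\le\frac{16\Delta^2\cdot m\cdot32K^2\cdot K^2\tau}{K^8m}
=\frac{512\Delta^2\tau}{K^4}.
\]
Comparing the two bounds gives
\[
\tau\ge\frac{K^4}{1024\Delta^2}=\frac{K^8H'^2m^2}{2^{22}\epsilon^2}
=\Omega\Big(\frac{H^{22/7}d^2}{\epsilon^2}\Big).\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expert}}

\begin{proof}
Take an initial state $s_0$, absorbing states $1,\dots,d$ and actions $[d]$. Let
$\phi(s_0,a)=e_a$, $\phi(j,a)=e_j$ and $\mu_h^j=\delta_j$. The expert draws its
first action from an unknown distribution $\nu$ and then always plays action
$1$. It is optimal for the zero reward. For $\theta\in[-1,1]^d$, the reward
$r_h=\dotp{\phi,\theta}$ has
$\overline{\mathcal C}(r)=H\max_j\theta_j-H\dotp{\nu,\theta}$.

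Output any distribution $\widehat\nu$ whose compatibilities agree with all the
estimates within $\epsilon$. On the success event such a distribution exists,
and $\|\widehat\nu-\nu\|_1\le2\epsilon/H$. Each demonstration is one sample from
$\nu$, and exploration reveals nothing about $\nu$. Learning a distribution on
$d$ points to total variation $\eta$ with probability $1-\delta$ requires
$\Omega((d+\log\frac1\delta)/\eta^2)$ samples \cite{canonne}. Taking
$\eta=\epsilon/H$ proves the claim.
\end{proof}

\end{document}
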